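# Tree-based Frontier Sampling with Optimal Regret and Evaluation Cost

Claude

*Autonomous unpublished manuscript*

## Abstract

A focused crawler guided by reinforcement learning must repeatedly pick a URL of nearly maximal estimated Q-value from a growing frontier, while evaluating its network only a few times. For the Tree-Frontier sampler of Kontogiannis et al., the known guarantee over $T$ steps is regret $O(\sqrt T\log T)$ with $O(T^2)$ evaluations. It applies when the optimal leaf has logarithmic depth and the Q-value variance contracts by a factor $\lambda<1/32$ per tree level. We propose Cut-Frontier, which samples from a size-dependent cut of the same tree. Under weaker assumptions it has regret $O(1)$ with $O(T^{11/6})$ evaluations. We then determine the minimax regret for every evaluation budget, contraction factor and modulus of drift of the Q-values. The bounds match up to constant factors in regret and budget, and an additive term logarithmic in $T$ when $\lambda\le1/8$. The lower bounds hold for all randomized samplers, on trees grown by the original splitting rule.

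## 1. Introduction

A focused crawler [2] collects web pages on a given topic. It keeps the URLs it has discovered in a *frontier* and fetches one of them at each step. In crawlers based on Reinforcement Learning (RL) [3, 4], the choice is guided by a learned Q-function. This function changes during training, so finding its exact maximizer requires scoring the whole frontier again at every step.

The TRES crawler of Kontogiannis, Kelesis, Pollatos, Giannakopoulos and Paliouras [1] reduces this cost. Its sampler, *Tree-Frontier*, stores the frontier in a decision tree and evaluates one random URL per leaf, for $O(T^2)$ evaluations in total. The main theorem of [1] compares the sum $J$ of the selected Q-values with the sum $J^*$ of the maximal ones. Suppose that the variance contracts by $\lambda$ per level and that the optimal leaf at step $t$ has depth at least $\log_2t$. Let $D$ bound the number of URLs added per step. Then, with probability at least $1-3\epsilon$,

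$$
J^*-J\le \sqrt{D/\epsilon}\cdot
\begin{cases}
T^{3/2}&\text{if }\lambda<1/8\quad\text{[1, Theorem 3.b]},\\
\sqrt T\,(1+\ln T)&\text{if }\lambda<1/32\quad\text{[1, Theorem 3.c]}.
\end{cases}
$$

Our $D$ corresponds to their $D+1$. Even with linear depth, their bound has order $\sqrt T$ [1, Theorem 3.a]. We know of no later improvement and of no lower bound.

In this paper we improve both the regret and the cost, and show where improvement ends. Our contributions are as follows.

- We introduce *Cut-Frontier*. For $\lambda<1/32$ its regret is $O(\sqrt{D/\epsilon})$, *independently of $T$*, with $O(T^{11/6})$ evaluations. For every $\lambda<1/8$ its regret is sublinear (Theorem 3).
- We replace the two statistical assumptions of [1] by *one weaker assumption*, which involves neither rewards nor independence. The improved regret bounds also hold for the unmodified Tree-Frontier (Theorem 2).
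- We determine the *minimax trade-off between regret and evaluations*, including the savings available when the Q-values change slowly (Theorem 4). In particular, the exponents of $T$ in Theorem 3 are optimal.

Section 2 presents the problem, the algorithm and the analysis. Section 3 compares the guarantees, Section 4 discusses related work, and Section 5 concludes.

## 2. Problem and Method Overview

### 2.1 Problem Definition

The crawl lasts a known number $T$ of steps. At the start of step $t$, at most $D$ samples (URLs with their feature vectors) enter the frontier $F_t$, which is never empty. The outlinks of the seeds count as the arrivals of step 1. We write $N=DT$.

Each $x\in F_t$ has a *score* $\hat Q_t(x)\in[0,B_t]$, where $B_t$ is deterministic. The analysis in [1] uses $B_t=t$. Discounted Q-values clipped to their natural range correspond, after rescaling, to $B_t=1$.

A sampler sees features and past rewards, but it learns a score only by an *evaluation*. It then fetches a sample $x_t$, which leaves the frontier. As in [1], cost is the number of evaluations, and forced exploration steps are not part of the analysis.

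The feature space is partitioned by a growing binary tree. TRES grows it as follows. After each fetch, consider the leaf containing the fetched sample and its *experience samples*, that is, the seeds and fetched samples in that leaf. The leaf is split at the feature threshold that most reduces the variance of their rewards, provided the reduction is positive. Our upper bounds hold for any rule that splits leaves. Our lower bounds hold for this particular rule.

### 2.2 Updating and Sampling through Cut-Frontier

Low variance prevents a node from hiding a high score only if the node is also small. We therefore subdivide all shallow nodes, and subdivide deep nodes only when they are heavily populated.

Let $h(v)$ be the depth of a node $v$. Let $w_t(v)$ count the samples in its region that have arrived by step $t$, including those already fetched.

**Definition 1 (Cut).** Fix an integer $M\ge1$ and put $m=\lceil\log_2M\rceil$. If $M<N$, an internal node $v$ is *open* at step $t$ when

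$$
h(v)<m\qquad\text{or}\qquad w_t(v)>(h(v)-m+1)^2\,\frac NM .
$$

The *cells* are the first nodes that are not open on the paths leading down from the root. If $M\ge N$, every sample is a cell of its own.

**Algorithm 1: Cut-Frontier$(M,W)$ at step $t$**

1. Update the cells.
2. In every cell that meets $F_t$ and has no representative, appoint any frontier sample as representative. Evaluate it and store its score.
3. If $W$ divides $t$, evaluate all representatives again and store their scores.
4. Fetch a representative with the largest stored score.

A sample remains a representative until it is fetched.

**Theorem 1 (Time Complexity of Cut-Frontier).** *Cut-Frontier makes at most $4M(T/W+1)+T$ evaluations. If $M=KW$ for integers $K\ge1$ and $1\le W\le T$, this is at most $9KT$.*

*Proof.* Suppose $M<N$. At most $2^m-1$ open nodes have depth below $m$. The weights at any one depth sum to at most $N$, so at most $M/(j+1)^2$ nodes of depth $m+j$ are open. Hence there are at most $2^m+\pi^2M/6\le4M$ cells. The same bound is immediate when $M\ge N$.

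An open node stays open, so cells never merge and each has at most one representative. Line 3 therefore costs at most $4MT/W$ evaluations in total. Every sample appointed in line 2 is either fetched or still a representative at the end, so line 2 costs at most $T+4M$. ∎

### 2.3 Mathematical Analysis

#### 2.3.1 Preliminaries

Let $x_t^*$ maximize $\hat Q_t$ on $F_t$, and let $L_t^*$ be its leaf. The *optimal path* runs from the root to $L_t^*$. If there are several maximizers, our assumptions need only hold for one of them.

Let $V_t(v)$ be the variance of the score of a uniformly random frontier sample in $v$, or zero if there is none. For $\lambda\in(0,1)$, put

$$
\alpha=\log_2(1/\lambda),\qquad c_\lambda=\max_{j=0,1,\dots}(j+1)\lambda^{j/2}.
$$

Note that $c_\lambda=1$ for $\lambda\le1/4$. The error of a stored score is measured by

$$
\Delta_t(W)=\max\bigl\{|\hat Q_t(x)-\hat Q_s(x)|:\ \max(0,t-W)<s\le t,\ x\in F_s\cap F_t\bigr\}.
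$$

In particular, $\Delta_t(1)=0$.

#### 2.3.2 Objective

The *regret* is $J^*-J$, where

$$
J^*=\sum_{t=1}^T\hat Q_t(x_t^*),\qquad J=\sum_{t=1}^T\hat Q_t(x_t).
$$

In [1], each term of $J$ is averaged over the random representatives. We bound each step for every choice of representatives, so our upper bounds also apply to the averaged quantity.

#### 2.3.3 Analysis

The assumptions concern the run of whichever sampler is being analysed. The first asks for geometric decay of the variance up to a random factor.

**Assumption 1 (Variance Envelope).** There are random variables $Z_t\ge0$ with $\mathbb P(Z_t>z)\le1/z$ for all $z>0$, and an event of probability at least $1-\epsilon$ on which

$$
V_t(v)\le Z_t\,\lambda^{h(v)}\,V_t(\mathrm{root})\tag{1}
$$

for all $t\le T$ and all nodes $v$ on the optimal path.

The $Z_t$ may depend on one another arbitrarily, and individual splits may increase the variance.

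To compare this with [1], call the variance of a child divided by that of its parent a *variance ratio*, with $0/0=0$. Assumptions 1 and 2 of [1] provide the following.

- **(P1)** With probability at least $1-\epsilon$, all reward variance ratios on all optimal paths are below 1 [1, Proposition 1].
- **(P2)** On each optimal path, the differences $e_i$ between the score variance ratios and the reward variance ratios are the initial terms of an i.i.d. sequence with $1+e_i>0$ and $\mathbb E[1+e_i]\le\lambda$. This is part of [1, Assumption 2].
- **(P3)** With probability at least $1-2\epsilon$, $V_t(L_t^*)\le\lambda^{h(L_t^*)}V_t(\mathrm{root})$ for all $t$ [1, Proposition 2].

**Proposition 1.** *(P1) and (P2) imply Assumption 1. So does the following condition: for each $t$, the score variance ratios $r_1,r_2,\dots$ on the optimal path, continued by zeros, satisfy $\mathbb E[r_j\mid r_1,\dots,r_{j-1}]\le\lambda$.*

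There is a further reason to change the hypotheses. The proof of (P1) in [1] bounds the mean reward variance ratio by $\epsilon/(Th_{\max})$, where $h_{\max}$ is the depth limit. This forces $\mathbb E e_i\ge-\epsilon/(Th_{\max})$. If both expectations refer to the same law, the two original assumptions are therefore compatible only for $\lambda\ge1-\epsilon/(Th_{\max})$. Our Assumption 1 can be satisfied for every $\lambda$, as the instances in Appendix A show.

**Theorem 2.** *Let $H_t$ be deterministic numbers with $h(L_t^*)\ge H_t$.*

*(a) Under Assumption 1, with probability at least $1-2\epsilon$, Cut-Frontier satisfies*

$$
J^*-J\le\sqrt{\frac{2D}{\epsilon}}\sum_{t=1}^TB_t\max\Bigl\{\sqrt t\,\lambda^{H_t/2},\ c_\lambda\sqrt T\,M^{-(1+\alpha)/2}\Bigr\}+2\sum_{t=1}^T\Delta_t(W).
$$

*Tree-Frontier satisfies the same bound without the terms involving $M$ and $W$.*

*(b) On the event in (P3), Tree-Frontier satisfies $J^*-J\le\sqrt{D/2}\,\sum_tB_t\sqrt t\,\lambda^{H_t/2}$.*

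With $B_t=t$ and linearly growing $H_t$, the series in (b) converges for every $\lambda<1$. This removes the factor $\sqrt{T/\epsilon}$ from [1, Theorem 3.a]. We now turn to the milder depth condition, which is Assumption 3.b of [1].

**Assumption 2.** $h(L_t^*)\ge\log_2t$ for all $t$.

**Theorem 3.** *Let $B_t=t$ and $\lambda<1/2$, and suppose Assumptions 1 and 2 hold. Put*

$$
\beta=\frac{\min\{\alpha,5\}}{1+\alpha}\le\frac56 .
$$

*Cut-Frontier with $W=1$ and $M=\lceil T^\beta\rceil$ makes at most $18\,T^{1+\beta}$ evaluations. With probability at least $1-2\epsilon$,*

$$
J^*-J\le c_\lambda\sqrt{\frac{2D}{\epsilon}}\cdot
\begin{cases}
2+\dfrac2{\alpha-5}&\text{if }\lambda<1/32,\\[6pt]
1+\ln T&\text{if }\lambda=1/32,\\[4pt]
\Bigl(1+\dfrac2{5-\alpha}\Bigr)T^{(5-\alpha)/2}&\text{if }1/32<\lambda<1/2 .
\end{cases}
$$

*The regret bound also holds for every larger $M$, so $M=\lceil T^{5/6}\rceil$ works without knowledge of $\lambda$.*

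Next we ask what can be achieved with a given budget. A *drift modulus* is a nondecreasing, subadditive function $\omega:\{0,1,\dots\}\to[0,1]$ with $\omega(0)=0$. For example, $\omega(u)=\min\{1,\eta u\}$ describes scores that move by at most $\eta$ per step. Taking $\omega(u)=1$ for $u\ge1$ imposes no restriction on scores in $[0,1]$.

An *instance* specifies arrivals, rewards and scores, which may depend on earlier fetches. Let $\mathcal C(\lambda,\omega)$ consist of the instances with $B_t=1$ in which every run satisfies (1) with $Z_t=1$, Assumption 2, and

$$
|\hat Q_t(x)-\hat Q_s(x)|\le\omega(|t-s|)\qquad\text{for all }s,t\text{ and }x\in F_s\cap F_t .
$$

A sampler has *budget $K$* if it makes at most $KT$ evaluations in expectation on every instance considered. It may be randomized and may distribute its evaluations over time as it likes. Let $\mathcal R(K)$ be the infimum, over such samplers, of the worst expected regret on $\mathcal C(\lambda,\omega)$. Define

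$$
g(M)=\begin{cases}\min\bigl\{1,\ \sqrt N\max\{M^{-(1+\alpha)/2},\,T^{-\alpha/2}\}\bigr\}&\text{if }M<N,\\0&\text{if }M\ge N,\end{cases}
$$

$$
\rho(K)=\min_{W\in\{1,\dots,T\}}\bigl[g(KW)+\omega(W-1)\bigr].
$$

From here on, $c$, $C$ and $T_0$ are positive constants depending only on $\lambda$.

**Theorem 4 (Minimax Trade-off).** *For every $\lambda\in(0,1)$, every drift modulus $\omega$, and all integers $T\ge T_0$, $D\ge2$ and $K\ge1$,*

$$
\mathcal R(9K)\le C\,T\rho(K)+C\,\mathbf 1\{\lambda\le1/8\}\sqrt D\ln T,
\qquad
\mathcal R(K)\ge c\,T\rho(2^{14}K).
$$

*Cut-Frontier attains the upper bound in every run. Algorithm 2 (Appendix B) attains the same regret bound without knowing $\lambda$ or $\omega$, using at most $19KT(1+\log_2T)$ evaluations.*

Rescaling the hard instances gives a converse to Theorem 3.

**Corollary 1.** *Let $B_t=t$, $T\ge T_0$, $D\ge2$ and $1\le K<2^{-14}N$. For every sampler with budget $K$, there is an instance satisfying (1) with $Z_t=1$ and Assumption 2 on which $\mathbb E[J^*-J]\ge c\,T^2g(K)$.*

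Fix $D$ and $\alpha>1$. Corollary 1 gives regret $\Omega(T^{(5-\alpha)/2})$ unless the sampler makes $\Omega(DT^2)$ evaluations, which is the order of exhaustive scoring. For $\alpha\ne5$, it also shows that the regret rate of Theorem 3 requires $K=\Omega(T^\beta)$. In particular, **for $\lambda<1/32$, bounded regret costs $\Theta(T^{1+5/(1+\alpha)})$ evaluations**.

The regret lower bound persists even if every split contracts the variance.

**Theorem 5.** *Let $B_t=1$, $T\ge T_0$, $D\ge2$ and $1\le K<2^{-14}N$. For every sampler with budget $K$, there is an instance satisfying Assumption 2, with $V_t(\mathrm{child})\le\lambda V_t(\mathrm{parent})$ on every edge at every step, on which*

$$
\mathbb E[J^*-J]\ge c\min\bigl\{T,\ \sqrt D\,T^{(3-\alpha)/2}\bigr\}.
$$

*For $B_t=t$, the bound holds with an additional factor $T/2$.*

The proofs are in Appendix A.

## 3. Comparison of Guarantees

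Table 1 compares the results in the setting of [1].

| Contraction | Regret in [1] | Evaluations in [1] | Regret here | Evaluations here |
|---|---|---|---|---|
| $\lambda<1/32$ | $\sqrt T\log T$ | $T^2$ | $1$ | $T^{1+5/(1+\alpha)}$ |
| $\lambda=1/32$ | $T^{3/2}$ | $T^2$ | $\log T$ | $T^{11/6}$ |
| $1/32<\lambda<1/8$ | $T^{3/2}$ | $T^2$ | $T^{(5-\alpha)/2}=o(T)$ | $T^{1+\alpha/(1+\alpha)}$ |
| $1/8\le\lambda<1/2$ | none stated | $T^2$ | $T^{(5-\alpha)/2}$ | $T^{1+\alpha/(1+\alpha)}$ |

*Table 1: Orders of growth for $B_t=t$, logarithmic depth, and fixed $D$, $\epsilon$ and $\lambda$.*

**Bounded scores.** For $B_t=1$, Theorem 2 gives bounded regret already for $\lambda<1/8$, with $W=1$ and $M=\lceil T^{3/(1+\alpha)}\rceil$. For fixed $D\ge2$ and unrestricted drift, Theorem 4 shows that sublinear regret with $o(T^2)$ evaluations is possible if and only if $\lambda<1/2$.

**Slowly changing scores.** Let $\omega(u)=\min\{1,\eta u\}$ with $\eta>0$. Taking $W=\min\{T,\lceil(\sqrt NK/\eta)^{2/(3+\alpha)}/K\rceil\}$ gives

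$$
\rho(K)\le\sqrt N\,T^{-\alpha/2}+2N^{1/(3+\alpha)}(\eta/K)^{(1+\alpha)/(3+\alpha)} .
$$

For example, with $\lambda=1/32$, $\eta=T^{-1/2}$ and fixed $D$, a *linear* number of evaluations gives regret $O(T^{3/4})$.

## 4. Related Work

The relevant literature falls into (a) *action selection in crawling and RL* and (b) *optimization over partitions and over time*.

Rennie and McCallum [3] applied RL to focused crawling. Han et al. [4] considered both rescoring the whole frontier and scoring only new outlinks. Gouriten et al. [5] studied the loss caused by refreshing a frontier in batches. For general large action spaces, Fourati et al. [6] maximize over a small random subset together with remembered actions. The closest work is [1], from which we take the tree, the benchmark, the depth assumption and the idea of controlling regret through variance contraction.

Hierarchical optimization methods [7, 8] assume bounds on how far individual values in a cell can fall below its maximum. Jerge and Jana [9] estimate the gap between a cell's maximum and its mean from random probes. A variance bound permits isolated high values, which is why cell populations enter our rates. Subdividing according to both the mass and the depth of a cell goes back to Birman and Solomyak [10] in approximation theory. Periodic restarts and lower bounds built from independent time blocks are standard in non-stationary optimization [11]. Grill et al. [12] adapt to unknown smoothness by running several copies of an algorithm.

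Cut-Frontier combines a partition in the style of [10] with periodic rescoring. The new results are its guarantees on a changing frontier and the matching lower bounds.

## 5. Conclusion

We showed that tree-based frontier sampling can achieve bounded regret at subquadratic cost, and we determined the trade-off between regret and evaluations under a variance envelope.

As in [1], regret is measured in estimated Q-values, so it does not by itself bound the harvest rate. The lower bounds treat the scores as a black box and do not model network training. We have not tested the algorithm experimentally.

Three questions remain open:

- Is the logarithm at $\lambda=1/32$ necessary?
- Must adaptation to unknown drift cost a logarithmic factor?
- Do fewer evaluations suffice when every split contracts the variance?

## Appendix A. Missing Proofs

We begin with Proposition 1 and two lemmas that yield the upper bounds. We then construct the instances for the lower bounds.

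### A.1 Upper bounds

**Proof of Proposition 1.** Ville's inequality [13] states that a nonnegative supermartingale with $X_0=1$ satisfies $\mathbb P(\sup_jX_j>z)\le1/z$.

Fix $t$. Under (P2), $X_j=\lambda^{-j}\prod_{i\le j}(1+e_i)$ is such a supermartingale. On the event in (P1), the $i$-th score variance ratio is at most $1+e_i$. Multiplying these ratios gives (1) with $Z_t=\sup_jX_j$. Under the second condition, use $X_j=\lambda^{-j}\prod_{i\le j}r_i$ instead. ∎

**Lemma 1.** *Suppose that (1) holds at step $t$ and $h(L_t^*)\ge H_t$. Put*

$$
a_t=B_t\sqrt{D/2}\,\max\bigl\{\sqrt t\,\lambda^{H_t/2},\ c_\lambda\sqrt T\,M^{-(1+\alpha)/2}\bigr\}.
$$

*Then Cut-Frontier satisfies*

$$
\hat Q_t(x_t^*)-\hat Q_t(x_t)\le\min\{B_t,\ a_t\sqrt{Z_t}\}+2\Delta_t(W).
$$

*If $M\ge N$, the first term can be omitted.*

*Proof.* Let $v$ be the cell containing $x_t^*$, and let $y$ be its representative. Every stored score was computed at a step in $(t-W,t]$. Hence $\hat Q_t(x_t)\ge\hat Q_t(y)-2\Delta_t(W)$.

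It remains to bound $\hat Q_t(x_t^*)-\hat Q_t(y)$. This difference is at most $B_t$, and it is zero if $M\ge N$. Suppose $M<N$.

Any two of $n$ numbers with mean $\mu$ and variance $V$ differ by at most $\sqrt{2nV}$. This classical inequality of von Szőkefalvi Nagy follows from $(p-q)^2\le2(p-\mu)^2+2(q-\mu)^2$. Also, $V_t(\mathrm{root})\le B_t^2/4$. If $v$ has $n$ frontier samples, (1) therefore gives

$$
\hat Q_t(x_t^*)-\hat Q_t(y)\le B_t\sqrt{Z_t\,n\lambda^{h(v)}/2}.\tag{2}
$$

If $v$ is a leaf, then $v=L_t^*$ and $n\lambda^{h(v)}\le Dt\lambda^{H_t}$. Otherwise $v$ is internal and not open. Then $h(v)=m+j$ for some $j\ge0$, and

$$
n\lambda^{h(v)}\le(j+1)^2\lambda^j\,\frac NM\,\lambda^m\le c_\lambda^2\,DT\,M^{-1-\alpha}.
$$

In both cases the right side of (2) is at most $a_t\sqrt{Z_t}$. ∎

The next lemma is the standard triangle inequality for weak $L^2$. It lets us avoid a union bound over the steps.

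**Lemma 2.** *Let $a_t>0$ be deterministic with sum $A$, and let $Z_t\ge0$ satisfy $\mathbb P(Z_t>z)\le1/z$ for all $z>0$. Then*

$$
\mathbb P\Bigl(\sum_ta_t\sqrt{Z_t}>2A/\sqrt\epsilon\Bigr)\le\epsilon .
$$

*Proof.* Call this event $G$, and suppose it has probability $p>0$. For every $t$,

$$
\mathbb E\bigl[\sqrt{Z_t}\,\mathbf 1_G\bigr]\le\int_0^\infty\min\{p,y^{-2}\}\,dy=2\sqrt p .
$$

Summing with weights $a_t$ gives $2Ap/\sqrt\epsilon\le2A\sqrt p$, so $p\le\epsilon$. ∎

**Proof of Theorem 2.** For Cut-Frontier, sum Lemma 1 over $t$ and apply Lemma 2. The two exceptional events have total probability at most $2\epsilon$.

Tree-Frontier evaluates some $y\in L_t^*$ and fetches a sample whose score is at least $\hat Q_t(y)$. So (2) applies with $v=L_t^*$ and $n\le Dt$, and Lemma 2 completes (a). On the event in (P3), the same inequality holds with $Z_t=1$, which gives (b). ∎

**Proof of Theorem 3.** By Theorem 1, the cost is at most $9MT\le18T^{1+\beta}$. Apply Theorem 2(a) with $H_t=\log_2t$, so that $\sqrt t\,\lambda^{H_t/2}=t^{(1-\alpha)/2}$.

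If $1<\alpha\le5$, then $\sqrt T\,M^{-(1+\alpha)/2}\le T^{(1-\alpha)/2}\le t^{(1-\alpha)/2}$. The first sum in Theorem 2(a) is therefore at most $c_\lambda\sum_tt^{(3-\alpha)/2}$. Here

$$
\sum_{t=1}^Tt^{(3-\alpha)/2}\le
\begin{cases}
T^{(5-\alpha)/2}&\text{if }\alpha\le3,\\
\frac2{5-\alpha}T^{(5-\alpha)/2}&\text{if }3<\alpha<5,\\
1+\ln T&\text{if }\alpha=5.
\end{cases}
$$

If $\alpha>5$, then $\sqrt T\,M^{-(1+\alpha)/2}\le T^{-2}$. The first sum is then at most

$$
c_\lambda\sum_{t=1}^T\bigl(t^{(3-\alpha)/2}+tT^{-2}\bigr)\le c_\lambda\Bigl(2+\frac2{\alpha-5}\Bigr).\qquad∎
$$

**Proof of Theorem 4, upper bound.** Let $W$ attain $\rho(K)$ and take $M=KW$. Theorem 1 bounds the cost by $9KT$.

Apply Lemma 1 with $B_t=Z_t=1$ and $\Delta_t(W)\le\omega(W-1)$. If $g(M)\in\{0,1\}$, the regret is at most $Tg(M)+2T\omega(W-1)$. Otherwise it is at most

$$
\sqrt D\sum_{t=1}^Tt^{(1-\alpha)/2}+c_\lambda Tg(M)+2T\omega(W-1).
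$$

For $\alpha<3$, the first term is at most $C\sqrt D\,T^{(3-\alpha)/2}=CT\sqrt N\,T^{-\alpha/2}\le CTg(M)$. For $\alpha\ge3$, it is at most $\sqrt D(1+\ln T)$. The claim about Algorithm 2 is proved in Appendix B. ∎

### A.2 Lower bounds

Throughout, put

$$
t_0=\lceil T/2\rceil,\qquad H=\lceil\log_2T\rceil,\qquad b=\lfloor N/32\rfloor .
$$

For $T\ge T_0$ we have $b\ge N/64$ and $b\ge H$.

A *slot* is a feature value that, once activated, is always occupied by one frontier sample. When that sample is fetched, one of its outlinks takes its place at the next step. Scores will depend only on the slot and the step.

**Lemma 3.** *Take any binary tree with at most $T/4$ internal nodes whose root has a leaf child. Assign between $1$ and $4b$ slots to its leaves, in any order. There are arrivals and rewards such that, for every sampler:*

1. *The TRES rule grows this tree and then makes no further split.*
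2. *While the tree is growing, $F_t$ is a single sample in a leaf of depth at least $\log_2t$.*
3. *The slots are then activated in the given order, and all are active by step $t_0$.*

*Proof.* Use one real feature and one seed of reward 1. During growth, every leaf will be an interval of positive length containing exactly one experience sample.

List the internal nodes of the target tree in breadth-first order. At step $t$, the $t$-th node is currently a leaf. Offer a single sample in it, at a different position from its experience sample and with the opposite binary reward. The sampler must fetch it. The rule then splits the leaf between the two samples, which preserves the invariant.

Since one child of the root is a leaf, at most $2^h$ internal nodes have depth at most $h$. Thus the $t$-th node has depth at least $\log_2t$.

After the growth phase, give every arriving sample the reward already present in its leaf. No further split occurs. Each step uses at most one arrival to refill a slot, leaving $D-1\ge D/2$ arrivals to activate new slots. At least $T/4$ steps are available up to $t_0$, enough for $N/8\ge4b$ slots. ∎

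We give score $1/2$ to the samples of the growth phase. During that phase, all conditions defining $\mathcal C(\lambda,\omega)$ hold.

**Hiding a high score.** Suppose that $n$ of the slots are designated as *candidates*. Fix $W\le T$ and $\delta\in(0,1/2]$ such that $W>T/16$ or $\delta\le\omega(W)$. We define time blocks and heights $u_t\in[0,\delta]$.

- If $W>T/16$, the whole crawl is one block and $u_t=\delta$ for all $t$.
- Otherwise, let $k=\lfloor(T-t_0)/(4W)\rfloor$ and $\tau_i=t_0+4Wi$. The blocks are $(\tau_{i-1},\tau_i]$ for $1\le i\le k$. In block $i$, put $d_t=\min\{t-\tau_{i-1},\tau_i-t\}$ and $u_t=\min\{\delta,\omega(d_t)\}$. Outside the blocks, put $u_t=0$.

In both cases the number $k$ of blocks is at least $T/(16W)$. In the second case, each block has at least $2W$ steps with $u_t=\delta$.

For each block, independently choose a uniformly random candidate, called its *needle*. During the block the needle has score $1/2+u_t$. All other candidate scores are $1/2$.

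These scores respect the modulus $\omega$. In the first case they are constant in time. In the second case, fix a candidate, and let $f(t)=d_t$ while it is the needle and $f(t)=0$ otherwise. The function $f$ is 1-Lipschitz, because it vanishes at the block boundaries. The candidate's score is $1/2+\min\{\delta,\omega(f(t))\}$. By subadditivity and monotonicity, it changes between steps $s$ and $t$ by at most $\omega(|f(t)-f(s)|)\le\omega(|t-s|)$.

**Lemma 4.** *Let $n\ge256KW$. Suppose that only the candidates' scores depend on the choice of needles, and that an active needle exceeds every other score by at least $u_t/2$. Then for every sampler with budget $K$, some choice of needles gives expected regret at least $\delta T/64$ over the steps $t\ge t_0$.*

*Proof.* Call an evaluation or a fetch a *probe*, and let $q_i$ count the probes in block $i$. Then $\sum_i\mathbb Eq_i\le2KT$.

Condition on the sampler's random bits and on the earlier needles. Until the needle of block $i$ is probed, the sampler follows a fixed sequence of probes, namely the one produced when all candidates answer $1/2$. The first $\lfloor n/2\rfloor$ probes of this sequence include the needle with probability at most $1/2$.

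Removing the conditioning, the needle is missed throughout its block with probability at least

$$
\frac12-\mathbb P(q_i>n/2)\ge\frac12-\frac{2\,\mathbb Eq_i}{n}.
$$

The expected number of missed blocks is thus at least

$$
\frac k2-\frac{4KT}n\ge\frac k2-\frac T{64W}\ge\frac k4 .
$$

A missed block costs at least $\delta/2$ at each of its steps $t\ge t_0$ with $u_t=\delta$. There are at least $T/2$ such steps if $W>T/16$, and at least $2W$ otherwise. In both cases the expected regret is at least $\delta T/64$. Some fixed choice of needles attains this average. ∎

**Proof of Theorem 4, lower bound.** Write $\rho=\rho(2^{14}K)$. We have $\rho\le1$, and may assume $\rho>0$.

*Parameters.* Let $W$ be the largest integer in $[1,T]$ with $\omega(W-1)<\rho/2$. Then either $W=T$ or $\omega(W)\ge\rho/2$. By the definition of $\rho$, we also have $g(2^{14}KW)>\rho/2$. In particular, $2^{14}KW<N$.

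Choose $n=2^r$ with $256KW\le n<512KW$. Then $n\le b$. Since $g$ is nonincreasing, $g(n)>\rho/2$. Set

$$
\delta=\frac{\sqrt\lambda\,\rho}{256}\le\frac{\sqrt\lambda\,g(n)}{128}.
$$

The pair $(W,\delta)$ meets the requirements of the construction above, and

$$
\frac{\delta^2}{b}\le\frac{\lambda\,g(n)^2}{256N}.\tag{3}
$$

*The instance.* The left child of the root is a leaf with $b$ slots of score $0$. The right subtree contains the $n$ candidates and some *padding* slots of score $1/2$. A *chain* is a path whose side children are leaves without slots.

- **Case I: $n^{1+\alpha}\ge T^\alpha$.** The right subtree is a chain ending in a leaf of depth $H$. That leaf holds $b$ padding slots and all the candidates.
- **Case II: $n^{1+\alpha}<T^\alpha$.** The right subtree starts as a complete binary tree with $2n$ nodes at depth $r+2$. Each of these continues by a chain to a leaf of depth $H$. For each of the $n$ sibling pairs, one resulting leaf holds a single candidate and the other holds $\lfloor b/n\rfloor$ padding slots.

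In Case II we have $n<T^{\alpha/(1+\alpha)}$, so $r+2\le H$ and $2nH\le T/4$ for $T\ge T_0$. Hence Lemma 3 applies in both cases. Activate the padding first, then the slots of score $0$, and then the candidates.

*Membership in $\mathcal C(\lambda,\omega)$.* The drift condition was checked above. After the growth phase every maximizer lies at depth $H$, so Assumption 2 holds.

It remains to check (1) with $Z_t=1$. It is trivial at the root. Any other node has variance zero unless it contains an active needle.

When a needle is active and $u_t>0$, the frontier has at most $4b$ samples. Of these, $b$ have score $0$ and at least $b$ have score at least $1/2$. In Case II this uses that all candidates are already active, which holds because $W\le n/256<T/16$ and hence $t>t_0$. Expressing the variance through pairwise differences gives

$$
V_t(\mathrm{root})\ge\frac{b^2/4}{(4b)^2}=\frac1{64}.
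$$

A non-root node with $s$ samples has variance at most $\delta^2/s$.

In Case I, a node containing the needle has $s\ge b$, and $g(n)^2\le NT^{-\alpha}$. By (3), its variance is at most $\lambda T^{-\alpha}/256\le\lambda^H/256$.

In Case II, a node of depth above $r+1$ containing the needle has one sample and variance zero. Such a node at depth $1,\dots,r+1$ has $s\ge b/n$, and $g(n)^2\le Nn^{-1-\alpha}$. By (3), its variance is at most $\lambda n^{-\alpha}/256=\lambda^{r+1}/256$.

Thus (1) holds in both cases. Lemma 4 now gives $\mathcal R(K)\ge\delta T/64=2^{-14}\sqrt\lambda\,T\rho$. ∎

**Proof of Corollary 1.** Take $\omega(u)=1$ for $u\ge1$. Then $\rho(2^{14}K)=g(2^{14}K)\ge c\,g(K)$. In the instances just constructed, multiply all scores at step $t$ by $t$. This preserves (1) and Assumption 2. Lemma 4 counts only steps $t\ge T/2$, so its bound is multiplied by at least $T/2$. ∎

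**Proof of Theorem 5.** Use a path $v_0,\dots,v_H$ from the root to a leaf holding $n=b\ge256K$ candidates. For $j<H$, the other child of $v_j$ is a leaf $\ell_j$ with $\lceil b/(j+1)^2\rceil$ slots. There are at most $b+2b+H\le4b$ slots in total, so Lemma 3 applies. Activate the candidates first.

Up to step $t_0$, all scores are $1/2$, and the required conditions hold. Afterwards, hide a high score among the candidates using $W=1$, unrestricted drift, and

$$
\kappa=\frac{(1-\sqrt\lambda)^4}{32},\qquad\delta=\min\bigl\{1/2,\ \sqrt{\kappa b\lambda^H}\bigr\}.
$$

Then $V_t(v_H)\le\delta^2/b\le\kappa\lambda^H$.

Fix $t>t_0$. We define the remaining scores for $j=H-1,\dots,0$ in turn. Let $\mu_{j+1}$ be the mean score in $v_{j+1}$, and give every slot of $\ell_j$ the score $\mu_{j+1}-y_j$, with $y_j\ge0$ to be chosen. The fraction $p_j$ of the samples of $v_j$ that lie in $\ell_j$ satisfies $1/(4(j+1)^2)\le p_j\le1/2$. Moreover,

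$$
V_t(v_j)=(1-p_j)V_t(v_{j+1})+p_j(1-p_j)\,y_j^2 .
$$

Since $V_t(v_{j+1})\le\kappa\lambda^{j+1}$, we can choose $y_j\le\sqrt{8\kappa}\,(j+1)\lambda^{j/2}$ so that $V_t(v_j)=\kappa\lambda^j$. Each $\ell_j$ has variance zero. Hence every edge contracts the variance by $\lambda$.

We have $\sum_jy_j\le\sqrt{8\kappa}/(1-\sqrt\lambda)^2=1/2$ and $\mu_j=\mu_{j+1}-p_jy_j$. So all scores in the leaves $\ell_j$ lie in $[0,\mu_H]$, where $\mu_H=1/2+u_t/b$. They depend on $u_t$ but not on which candidate is the needle.

The needle therefore exceeds every other score by at least $u_t/2$, and Assumption 2 holds. Lemma 4 gives expected regret at least $\delta T/64$. Since $b\ge N/64$ and $\lambda^H\ge\lambda T^{-\alpha}$, this is the stated bound. For $B_t=t$, rescale as in Corollary 1. ∎

## Appendix B. Missing Algorithm

**Algorithm 2: Cut-Frontier with unknown $\lambda$ and $\omega$**

Maintain one copy of Cut-Frontier$(2KW',W')$ for each power of two $W'\le T$, including $W'=1$. All copies share the frontier and the tree. At each step:

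1. Run lines 1–3 of every copy.
2. Let each copy propose its representative with the largest stored score.
3. Evaluate the proposals and fetch the best one.

The proofs of Theorem 1 and Lemma 1 do not depend on which samples were fetched at earlier steps. They therefore apply to every copy and its proposals. Each copy costs at most $18KT$ evaluations, plus $T$ for its proposals. The total is at most $19KT(1+\log_2T)$.

Let $W$ attain $\rho(K)$, and let $W'$ be the power of two with $W/2<W'\le W$. Then

$$
g(2KW')+\omega(W'-1)\le g(KW)+\omega(W-1)=\rho(K).
$$

At every step the fetched sample scores at least as high as this copy's proposal. The proof of the upper bound in Theorem 4, applied with $M=2KW'$ and period $W'$, gives the claimed regret. ∎
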